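\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Pb}{\overline{\Phi}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Matching tail bounds for the sum in sampling without replacement: an approach via zero-free strips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_P$ be the sum of $k$ elements drawn without replacement from a finite population $P$ of real numbers with range $\Delta>0$. Write the Chernoff bound for $X_P$ at the point $t$ as $e^{-r(t)^2/2}$, where $r(t)$ has the sign of $t-\Exp(X_P)$, and let $\Phi$ be the standard normal distribution function. We prove that
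\[
1-\Phi(r(t+\Delta))\le \Prb(X_P>t)\le \Prb(X_P\ge t)\le 1-\Phi(r(t-\Delta))
\]
for all $P$, $k$ and $t$, and that no constant $c<1$ allows $\Delta$ to be replaced by $c\Delta$. The same inequalities hold for every finitely-valued random variable whose moment generating function has no zeros in the strip $|\Im\theta|<\pi/\Delta$. This covers all strongly Rayleigh sampling designs of fixed size and, by a limit, sums of independent variables that are each confined to an interval of length $\Delta$. We deduce that $X_P$ can be coupled, with error at most $5\Delta/2$ almost surely, to a translate of $\Delta$ times a sum of independent Bernoulli variables.
\end{abstract}

\noindent
\emph{Keywords}: sampling without replacement; reverse Chernoff bound; saddlepoint approximation; strongly Rayleigh measures; quantile coupling; hypergeometric distribution

\noindent
\emph{MSC (2020)}: 60E15; 62D05; 60F10; 30C15

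\section{Introduction}
\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. The standard normal distribution function is $\Phi$, and $\Pb=1-\Phi$, with $\Pb(-\infty)=1$ and $\Pb(+\infty)=0$.

Let $X$ be a bounded random variable, with essential infimum $m_-$ and essential supremum $m_+$. Put $M(\theta)=\Exp(e^{\theta X})$ for complex $\theta$, and $\Lambda=\log M$. The Chernoff exponents of the two tails are
\[
I^+(t)=\sup_{\theta\ge 0}\,\{\theta t-\Lambda(\theta)\}\qquad\text{and}\qquad I^-(t)=\sup_{\theta\le 0}\,\{\theta t-\Lambda(\theta)\}\, .
\]
The first vanishes for $t\le\Exp(X)$ and the second for $t\ge \Exp(X)$. The \emph{signed root} of $X$ is the non-decreasing function
\[
r(t)=\sqrt{2I^+(t)}-\sqrt{2I^-(t)}\, .
\]
In this notation Chernoff's bound says that $\Prb(X\ge t)\le e^{-r(t)^2/2}$ for $t\ge\Exp(X)$. The function $r$ is finite and continuous on $(m_-,m_+)$. It equals $-\infty$ to the left of $m_-$ and $+\infty$ to the right of $m_+$. We add a subscript when several variables are present; for example, $r_{-X}(t)=-r_X(-t)$.

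For $\Delta>0$, let $\Zc_\Delta$ be the class of random variables that take finitely many values and satisfy
\[
M(\theta)\neq 0\quad\text{whenever}\quad |\Im\theta|<\pi/\Delta\, .
\]

\subsection{Related work and main results}

Fix a population $P=(x_1,\ldots,x_n)\in\R^n$ with sum zero and \emph{range} $\Delta=\max_j x_j-\min_j x_j>0$. For $k\in[n-1]$, let $\mathbb{I}$ be a uniformly random $k$-subset of $[n]$, and let $X_P=\sum_{j\in\mathbb{I}}x_j$. Ai, Ku\v{z}elka and Pelekis~\cite{AKP} ask for non-asymptotic bounds on $\Prb(X_P\ge t)$ from above and from below. The classical bound from above is the following.

\begin{theorem}[Hoeffding~\cite{Hoeffding}]\label{thm:H}
For every $t>0$ we have $\Prb(X_P\ge t)\le e^{-2t^2/(k\Delta^2)}$.
\end{theorem}

Refinements can be found in~\cite{Serfling,BM,GW}, and bounds for sampling with unequal probabilities in~\cite{BC}. For independent summands, the factor that exponential bounds lose was studied by Talagrand~\cite{Talagrand} and Bentkus~\cite{Bentkus}.

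Work on lower bounds has centred on $t=0$. The Manickam--Mikl\'os--Singhi conjecture, that $\Prb(X_P\ge0)\ge k/n$ for $n\ge 4k$, was recently proved~\cite{FC,IKT,WL}; see also~\cite{AP} for hypergeometric variables. Less is known for $t>0$. The lower bound obtained in~\cite{AKP} by majorization applies to a range of thresholds contained in $(0,\Delta/2)$. Hu, Robinson and Wang~\cite{HRW} estimate the relative error of the normal approximation in a zone of moderate deviations, with unspecified constants. Saddlepoint approximations~\cite{LR,Robinson} suggest that the tail should be close to $\Pb(r(t))$, but they are asymptotic statements.

For the binomial distribution this suggestion is an exact inequality. The next result goes back to Alfers and Dinges~\cite{AD}; related inequalities for other classical families appear in~\cite{HT,Harremoes}.

\begin{theorem}[Zubkov and Serov~\cite{ZS}]\label{thm:ZS}
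Let $X$ be binomial with $N$ trials and success probability in $(0,1)$. Then
\[
\Pb(r(j))\le \Prb(X\ge j)\le \Pb(r(j-1))\qquad\text{for all } j\in[N]\, .
\]
\end{theorem}

Our main result shows that the same inequality holds, without any loss, for sampling without replacement from an arbitrary real population. It gives an answer to the question of~\cite{AKP} for each individual population and at every threshold.

\begin{theorem}\label{thm:main}
Let $P\in\R^n$ have sum zero and range $\Delta>0$, let $k\in[n-1]$, and let $X=X_P$. Then, for every $t\in\R$,
\begin{equation}\label{eq:main}
\Pb(r(t+\Delta))\,\le\, \Prb(X> t)\,\le\,\Prb(X\ge t)\,\le\, \Pb(r(t-\Delta))\, .
\end{equation}
For every $k\ge1$ and $c\in(0,1)$, each of the two outer inequalities fails for some $n$, $P$ and $t$ if $\Delta$ is replaced by $c\Delta$.
\end{theorem}

Thus the threshold at which Chernoff's bound equals $e^{-z^2/2}$ lies within $\Delta$ of a true quantile of upper level $\Pb(z)$. The error does not grow with $n$, $k$ or $z$. At $z=0$ we get
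\[
\Prb(X_P\ge\Delta)\le \tfrac12\le\Prb(X_P>-\Delta)\, ,
\]
a relation between mean and median that is classical for sums of independent Bernoulli variables~\cite{JS}. For two-valued populations we get Theorem~\ref{thm:ZS} for the hypergeometric distribution.

The proof uses only one property of $X_P$, namely that it belongs to $\Zc_\Delta$.

\begin{theorem}\label{thm:zero}
Every $X\in\Zc_\Delta$ satisfies~\eqref{eq:main} for all $t\in\R$.
\end{theorem}

For integer-valued variables, Michelen and Sahasrabudhe~\cite{MS} showed that the same hypothesis implies a Berry--Esseen bound of order $\Delta/\sqrt{\operatorname{Var}(X)}$. Theorem~\ref{thm:zero} controls the entire tail, and its constant is optimal.

A random $k$-subset $\mathbb{I}$ of $[n]$, not necessarily uniform, is called \emph{strongly Rayleigh} if $\Exp\prod_{j\in\mathbb{I}}z_j\neq0$ whenever all $z_j$ have positive imaginary part. Examples include stratified, conditional Poisson and Sampford sampling, and uniform spanning trees; see~\cite{BBL,BJ}.

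\begin{corollary}\label{cor:designs}
The inequalities~\eqref{eq:main} hold for all $t\in\R$ in each of the following cases.
\begin{enumerate}[(i)]
\item $X=\sum_{j\in\mathbb{I}}x_j$, where $\mathbb{I}$ is a strongly Rayleigh $k$-subset of $[n]$ and $x_1,\ldots,x_n$ lie in an interval of length $\Delta$.
\item $X$ is a finite sum of independent random variables, each with values in some interval of length $\Delta$.
\end{enumerate}
\end{corollary}

Vatutin and Mikhailov~\cite{VM} showed that a hypergeometric variable is distributed as a sum of independent Bernoulli variables. Our second result says that this remains true, up to a bounded error, for every population.

\begin{theorem}\label{thm:bern}
Let $X\in\Zc_\Delta$; for instance, let $X=X_P$ for a population of range $\Delta$. Then $X$ can be coupled with finitely many independent Bernoulli variables $B_1,\ldots,B_N$, with possibly different means, so that
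\[
\big|X-m_--\Delta\,(B_1+\cdots+B_N)\big|\le \tfrac52\,\Delta\qquad\text{almost surely}.
\]
\end{theorem}

We also obtain bounds that involve only the variance. They include an inequality of Tusn\'ady type; see~\cite{CP} for the classical case of the symmetric binomial distribution.

\begin{corollary}\label{cor:var}
Let $X\in\Zc_\Delta$ have mean zero and variance $\sigma^2>0$. For every $z\ge0$,
\[
\Prb\Big(X\ge \sigma z+\Delta\big(1+\tfrac{z^2}{6}\big)\Big)\,\le\,\Pb(z)\,\le\,\Prb\Big(X> \sigma z-\Delta\big(1+\tfrac{z^2}{4}\big)\Big)\, .
\]
Moreover, $X$ can be coupled with a standard normal variable $Z$ so that $|X-\sigma Z|\le\Delta(1+Z^2/4)$ almost surely.
\end{corollary}

\subsection{Organization}

Section~\ref{sec:main} contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:zero} and of Corollary~\ref{cor:designs}. They rest on a reflection inequality for $M$ and on the choice of two paths of integration. In Section~\ref{sec:bern} we write $\Lambda$ as a mixture of Bernoulli cumulant generating functions, and derive Theorem~\ref{thm:bern} and Corollary~\ref{cor:var}. Section~\ref{sec:end} compares the results with earlier bounds. Appendix~\ref{app} gives a lower bound at the mean that involves no shift.

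\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:zero}}\label{sec:main}

We first prove Theorem~\ref{thm:zero}. Let $X$ be non-constant and finitely-valued, and suppose that $M$ has no zeros in a strip $|\Im\theta|<\rho$. Then $\Lambda$ extends analytically to this strip, and $\Lambda''>0$ on $\R$. As $\Re\theta\to\pm\infty$ we have, uniformly in $\Im\theta$,
\begin{equation}\label{eq:ends}
M(\theta)e^{-m_\pm\theta}\to\Prb(X=m_\pm)>0\qquad\text{and}\qquad \Lambda'(\theta)\to m_\pm\, .
\end{equation}

The idea of deriving monotonicity of $|M|$ from a zero-free region by reflection comes from~\cite{MS}; see also~\cite{EF}. For us it is important that part~(i) below controls $M$ at up to twice the height of the zero-free strip.

\begin{lemma}\label{lem:reflect}
\begin{enumerate}[(i)]
\item If $0<y<\rho$ and $0\le\Im\theta\le y$, then $|M(\theta-2iy)|\le|M(\theta)|$.
\item If $0<\Im\theta<\rho$, then $\Im\Lambda'(\theta)>0$.
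\end{enumerate}
\end{lemma}
\begin{proof}
The quotient $M(\theta-2iy)/M(\theta)$ is analytic on the strip $0\le\Im\theta\le y$. On the real axis its modulus is at most $1$, by the triangle inequality. On the line $\Im\theta=y$ its modulus is $1$, because the numerator and denominator are complex conjugates. By~\eqref{eq:ends} its modulus tends to $1$ at both ends of the strip. The maximum principle gives~(i).

Taking $\theta=u+i(y-\varepsilon)$ in~(i), we get $|M(u+i(y+\varepsilon))|\le|M(u+i(y-\varepsilon))|$. Hence
\[
\Im\Lambda'(u+iy)=-\partial_y\log|M(u+iy)|\ge0\, .
\]
Since $\Lambda'$ is not constant, it is an open map, so the inequality is strict.
\end{proof}

Next we construct paths of steepest descent. The lemma will be applied to two different functions.

\begin{lemma}\label{lem:descent}
Let $F$ be analytic on $|\Im w|<h$ and real on $\R$. Assume that $F''>0$ on $\R$ and that $\Im F'(w)>0$ for $0<\Im w<h$. Assume also that, for some $K$, we have $\Re F'(w)<0$ when $\Re w<-K$ and $\Re F'(w)>0$ when $\Re w>K$. Then there is a smooth path $\gamma(\eta)=\xi(\eta)+i\eta$, $0\le \eta<h$, with the following properties.
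\begin{enumerate}[(i)]
\item $\gamma(0)$ is the unique real zero of $F'$.
\item For $\eta>0$, $\gamma(\eta)$ is the unique point of the line $\Im w=\eta$ at which $F$ is real.
\item $F(\gamma(\eta))$ is strictly decreasing in $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A(\xi,\eta)=\int_0^1\Re F'(\xi+i\eta s)\,ds$, so that $\Im F(\xi+i\eta)=\eta A(\xi,\eta)$. The derivative $\partial_\xi A$ equals $\Im F'(\xi+i\eta)/\eta$ for $\eta>0$ and $F''(\xi)$ for $\eta=0$. It is therefore positive. Since $A(\cdot,\eta)$ changes sign, it has a unique zero $\xi(\eta)$, which is smooth in $\eta$ by the implicit function theorem. This gives~(i) and~(ii).

For $\eta>0$, the derivative of $F\circ\gamma$ is $F'(\gamma)(\xi'+i)$. It is real, so $\xi'=-\Re F'(\gamma)/\Im F'(\gamma)$. Substituting, we find that the derivative equals $-|F'(\gamma)|^2/\Im F'(\gamma)<0$.
\end{proof}

From now until the end of Lemma~\ref{lem:gauss} we assume that $\rho>\pi$, and we put
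\[
S=\{\theta: 0\le\Im\theta\le\pi\}\, .
\]
For $t\in(m_-,m_+)$, Lemma~\ref{lem:descent} applies to $\Lambda(\theta)-t\theta$, by~\eqref{eq:ends} and Lemma~\ref{lem:reflect}. Let $\gamma_t$ be the part of the resulting path that lies in $S$, and let $\theta_t$ be its upper endpoint. Thus $\Im\theta_t=\pi$ and $\Im\Lambda(\theta_t)=\pi t$. By the same two facts, for $0<y\le\pi$,
\begin{equation}\label{eq:mono}
u\mapsto\Im\Lambda(u+iy)\ \text{ has positive derivative and maps $\R$ onto }(m_-y,\,m_+y)\, .
\end{equation}
For $s\in\R$ and $\Im\omega=\pi$, define
\[
L_s(\omega)=\frac1\pi\,\Im\int_1^\omega\frac{M(\theta)e^{-s\theta}}{1-e^{-\theta}}\,d\theta\, ,
\]
where the integral is taken along any path in $S\setminus\{0\}$. If $X-s$ is integer-valued, this is the usual inversion formula for $\Prb(X\ge s)$. In general it is not, but we will show that it is an upper bound when $\omega=\theta_s$. The proof consists of the chain
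\begin{equation}\label{eq:chain}
\Prb(X\ge s)\,\le\, L_s(\theta_s)\,\le\, L_s(\theta_{s-1})\,\le\,\Pb(r(s-1))\, .
\end{equation}

The first inequality is the main step. It uses the function
\[
b(\theta)=\frac{\theta}{1-e^{-\theta}}\, ,
\]
which is analytic for $|\Im\theta|<2\pi$. For $|\Im\theta|<\pi$ we have $b(\theta)=\int_0^1 e^\theta(1-q+qe^\theta)^{-1}dq$. It follows that $b'>0$ on $\R$ and that $\Im b>0$ for $0<\Im\theta<\pi$. On the upper edge of $S$,
\begin{equation}\label{eq:imb}
\Im b(u+i\pi)=\frac{\pi}{1+e^{-u}}>0\, .
\end{equation}
Uniformly for $|\Im\theta|\le\pi$, we have $b(\theta)\to0$ as $\Re\theta\to-\infty$, and $\Re b(\theta)\to+\infty$ as $\Re\theta\to+\infty$.

The function $\psi$ in the next lemma is a form of the majorant of Beurling type found by Graham and Vaaler~\cite{GV}. We write it so that both integrals stay inside $S$.

\begin{lemma}\label{lem:majorant}
Let $a\in\R$ and $\Im\omega=\pi$. For real $x$, set
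\[
\psi(x)=\frac1\pi\,\Im\int_1^\omega\frac{e^{\theta x}}{1-e^{-\theta}}\,d\theta+\frac1{2\pi^2}\,\Re\left[(1-e^{-2\pi ix})\int_a^\omega e^{\theta x}\big(b(\theta)-b(a)\big)\,d\theta\right],
\]
with the first path in $S\setminus\{0\}$ and the second in $S$. Then $\psi(x)\ge\mathbf{1}_{\{x\ge0\}}$ for all $x$.
\end{lemma}
\begin{proof}
Consider a part of both paths that runs along the line $\theta=u+i\pi$. The first term receives the integrand
\[
\frac{\sin \pi x}{\pi}\cdot\frac{e^{ux}}{1+e^{-u}}\,du\, .
\]
Since $(1-e^{-2\pi ix})e^{i\pi x}=2i\sin\pi x$, equation~\eqref{eq:imb} shows that the second term receives the negative of this integrand. So such a part contributes nothing to $\psi(x)$.

Let $x<0$. Take both paths along the real axis to a large number $K$, then up to $K+i\pi$, and then horizontally to $\omega$. The vertical parts vanish as $K\to\infty$, and we obtain
\[
\psi(x)=\frac{\sin^2\pi x}{\pi^2}\int_a^\infty e^{ux}\big(b(u)-b(a)\big)\,du\ge0\, .
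\]
For $x>0$ we go through $-K$ and $-K+i\pi$ instead. The first path now passes above the pole at $0$, whose residue is $1$, and this contributes $1$. Hence
\[
\psi(x)=1+\frac{\sin^2\pi x}{\pi^2}\int_{-\infty}^a e^{ux}\big(b(a)-b(u)\big)\,du\ge1\, .
\]
Finally, $\psi(0)\ge1$ by continuity.
\end{proof}

The parameter $a$ is still free. We now choose it, together with the path, so that the second term of $\psi$ has non-positive expectation.

\begin{lemma}\label{lem:path}
Suppose that $m_-<0<m_+$. There are $a\in\R$ and a smooth path $\Gamma$ in $S$ from $a$ to $\theta_0$ such that $M(\Gamma)\,(b(\Gamma)-b(a))\,\Gamma'$ is real and non-positive along the whole path.
\end{lemma}
\begin{proof}
We will use $\zeta(\theta)=\int_0^\theta M$ as a new coordinate. Put $V=\Im\zeta$ and $h=V(\theta_0)$, and write $\theta=u+iy$. Along any curve on which $M$ is real we have $dV=M\,dy$. Since $M>0$ on $\gamma_0$, the function $V$ increases strictly from $0$ to $h$ along $\gamma_0$. In particular $h>0$.

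\medskip\noindent
\emph{Step 1: we have $|V|\ge h$ on the boundary of the open set}
\[
R=\{\theta:\ |\Im\theta|<\pi,\ |\Im\Lambda(\theta)|<\pi\}\, .
\]
The set $R$ contains $\R$ and is symmetric under conjugation, so we need only consider boundary points with $y>0$.

Suppose first that $y=\pi$ and $|\Im\Lambda(\theta)|\le\pi$. We have $\partial_uV=|M|\sin(\Im\Lambda)$. By~\eqref{eq:mono}, and because $\Im\Lambda(\theta_0)=0$, the function $V$ does not decrease as we move horizontally from $\theta_0$ to $\theta$. Thus $V(\theta)\ge h$.

Otherwise $0<y<\pi$ and $\Im\Lambda(\theta)=\pm\pi$. The intervals in~\eqref{eq:mono} increase with $y$. So $\Im\Lambda$ takes the same value $\pm\pi$ at exactly one point of each horizontal line of height in $[y,\pi]$, and these points form a smooth curve. On this curve $M<0$, so $V$ decreases as the height increases. The curve ends at a point of the kind just treated. Thus again $V(\theta)\ge h$.

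\medskip\noindent
\emph{Step 2: inversion of $\zeta$.}
Let $\Sigma=\{w:|\Im w|<h\}$, and let $D$ be the component of $\{\theta\in R:|V(\theta)|<h\}$ that contains $\R$. It also contains $\gamma_0\setminus\{\theta_0\}$. As $\Re\theta\to\pm\infty$ with $|\Im\theta|\le\pi$, we have
\[
\zeta(\theta)e^{-m_\pm\theta}\to\Prb(X=m_\pm)/m_\pm\neq0\, ,
\]
and hence $|\zeta(\theta)|\to\infty$. Together with Step~1, this shows that $\zeta:D\to\Sigma$ is a proper map. It has no critical points, as $\zeta'=M$, so it is a covering map. Since $\Sigma$ is simply connected, it is a conformal bijection. Let $g:\Sigma\to D$ be its inverse.

We need three properties of $g$. First, $g$ maps $\R$ onto $\R$ with $g'>0$. As $g$ is injective, it follows that $0<\Im g(w)<\pi$ for $0<\Im w<h$. Second, $\Re g(w)\to\pm\infty$ as $\Re w\to\pm\infty$, uniformly in $\Sigma$. Indeed, $|g(w)|\to\infty$ because $\zeta$ is bounded on bounded sets, and by connectedness the sign is the same as on the real axis. Third, $g$ extends analytically to a disc around $w_0=\zeta(\theta_0)$, with $g(w_0)=\theta_0$. Indeed, the local inverse of $\zeta$ at $\theta_0$ agrees with $g$ on the image of a final arc of $\gamma_0$, and therefore on the half of a small disc that lies in $\Sigma$.

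\medskip\noindent
\emph{Step 3: the path.}
Let $H$ be the primitive of $b\circ g$ with $H(0)=0$, and put $\beta=\Im H(w_0)/h$. We claim that $\beta>0$. For $0<\eta<h$, the quantity $\Im H(\xi+i\eta)=\int_0^\eta\Re b(g(\xi+is))\,ds$ tends to $0$ as $\xi\to-\infty$. Therefore
\[
\Im H(\Re w_0+i\eta)=\int_{-\infty}^{\Re w_0}\Im b(g(\xi+i\eta))\,d\xi\, .
\]
The integrand is positive, and by~\eqref{eq:imb} it is bounded away from zero near $w_0$. Letting $\eta\to h$ proves the claim.

The properties of $b$ and $g$ now show that $F(w)=H(w)-\beta w$ satisfies the hypotheses of Lemma~\ref{lem:descent} on $\Sigma$. Let $\gamma$ be the resulting path. We have $\Im F(w_0)=0$ and $\Im F'(w_0)>0$. By the implicit function theorem, the zero set of $\Im F$ near $w_0$ is a smooth graph over the imaginary part. By Lemma~\ref{lem:descent}(ii), this graph coincides with $\gamma$ below height $h$. So $\gamma$ extends smoothly to $[0,h]$, with $\gamma(h)=w_0$.

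Set $\Gamma=g\circ\gamma$ and $a=\Gamma(0)$. Then $\Gamma$ runs in $S$ from $a$ to $\theta_0$, and $b(a)=\beta$ by Lemma~\ref{lem:descent}(i). Since $M(\Gamma)\Gamma'=\gamma'$, we conclude that
\[
M(\Gamma)\,(b(\Gamma)-b(a))\,\Gamma'=(F\circ\gamma)'\le0\, .\qedhere
\]
\end{proof}

We can now prove the first two inequalities in~\eqref{eq:chain}.

\begin{lemma}\label{lem:first}
If $m_-<s-1$ and $s<m_+$, then $\Prb(X\ge s)\le L_s(\theta_s)\le L_s(\theta_{s-1})$.
\end{lemma}
\begin{proof}
Replacing $X$ by $X-s$, we may assume that $s=0$. Take $a$ and $\Gamma$ from Lemma~\ref{lem:path}, and apply Lemma~\ref{lem:majorant} with $\omega=\theta_0$. Taking expectations gives
\[
\Prb(X\ge0)\le L_0(\theta_0)+\frac1{2\pi^2}\,\Re\int_\Gamma\left(1-\frac{M(\theta-2\pi i)}{M(\theta)}\right)M(\theta)\big(b(\theta)-b(a)\big)\,d\theta\, .
\]
By Lemma~\ref{lem:reflect}(i) with $y=\pi$, the first factor of the integrand has non-negative real part on $S$. The remaining differential is real and non-positive on $\Gamma$. Hence $\Prb(X\ge0)\le L_0(\theta_0)$.

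By~\eqref{eq:mono}, the point $\theta_{-1}$ lies to the left of $\theta_0$, and $-\pi\le\Im\Lambda\le0$ on the segment between them. On this segment
\[
\frac{d}{du}L_0(u+i\pi)=\frac{\Im M(u+i\pi)}{\pi(1+e^{-u})}\le0\, ,
\]
which gives the second inequality.
\end{proof}

The last inequality in~\eqref{eq:chain} uses the change of variable behind the saddlepoint formula of Lugannani and Rice~\cite{LR}. Here that change of variable is defined on all of $S$, so the maximum principle can take the place of an asymptotic expansion.

\begin{lemma}\label{lem:gauss}
If $t\in(m_-,m_+)$ and $t\neq\Exp(X)$, then $L_{t+1}(\theta_t)\le\Pb(r(t))$.
\end{lemma}
\begin{proof}
Write $r=r(t)$ and $F(\theta)=\Lambda(\theta)-t\theta$, and let $c$ be the real starting point of $\gamma_t$. Then $F(c)=-r^2/2$, and $c$ has the sign of $r\ne0$.

By Lemma~\ref{lem:descent}(ii) and~(iii), the function $2F+r^2$ takes no value in $[0,\infty)$ when $0<\Im\theta\le\pi$. So it has an analytic square root $W$ there with $\Im W>0$. Just above the real axis, $\Im F$ is positive to the right of $c$ and negative to the left of $c$. Hence $W$ extends continuously to $S$, with
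\[
W(u)=\operatorname{sgn}(u-c)\sqrt{2F(u)+r^2}\qquad\text{for } u\in\R\, .
\]
This function of $u$ is strictly increasing, and $W(0)=-r$.

Now compare $\alpha(\theta)=\arg(1-e^{-\theta})$ with $\arg(W(\theta)+r)$, both taken in $[0,\pi]$. They are bounded and harmonic inside $S$, and continuous on $S\setminus\{0\}$. Both equal $\pi$ on the negative real axis and $0$ on the positive real axis. On the line $\Im\theta=\pi$ we have $\alpha=0$. The maximum principle for bounded harmonic functions, which allows finitely many exceptional boundary points, yields
\begin{equation}\label{eq:arg}
\alpha(\theta)\le\arg(W(\theta)+r)\qquad\text{on } S\setminus\{0\}\, .
\end{equation}

We evaluate $L_{t+1}(\theta_t)=\frac1\pi\Im\int_1^{\theta_t}e^{F(\theta)}\,d\log(1-e^{-\theta})$ by following the real axis from $1$ to $c$, and then $\gamma_t$. The first part passes above the pole at $0$ if $c<0$, so it contributes $\mathbf{1}_{\{r<0\}}$. On $\gamma_t$ we have $W=iv$, where $v$ increases from $0$ to some $v_1$, and $e^F$ equals
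\[
E(v)=e^{-(r^2+v^2)/2}\, .
\]
The function $\alpha$ is $\pi\mathbf{1}_{\{r<0\}}$ at the start of $\gamma_t$ and $0$ at its end. We integrate by parts, apply~\eqref{eq:arg}, and integrate by parts again:
\begin{align*}
L_{t+1}(\theta_t)&=\mathbf{1}_{\{r<0\}}+\frac1\pi\int_{\gamma_t}E\,d\alpha
=\mathbf{1}_{\{r<0\}}\big(1-E(0)\big)+\frac1\pi\int_0^{v_1}\alpha\cdot vE(v)\,dv\\
&\le\mathbf{1}_{\{r<0\}}\big(1-E(0)\big)+\frac1\pi\int_0^{\infty}\arg(r+iv)\cdot vE(v)\,dv\\
&=\mathbf{1}_{\{r<0\}}+\frac1\pi\int_0^\infty\frac{r\,E(v)}{r^2+v^2}\,dv\, .
\end{align*}
After the substitution $v=|r|x$, the last term becomes
\[
\frac{\operatorname{sgn}(r)}{\pi}\int_0^\infty\frac{e^{-r^2(1+x^2)/2}}{1+x^2}\,dx=\operatorname{sgn}(r)\,\Pb(|r|)\, .
\]
This classical identity follows by differentiating in $|r|$, since both sides vanish at infinity. The total is $\Pb(r)$ for either sign of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
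Let $X\in\Zc_\Delta$. It is enough to show that
\begin{equation}\label{eq:upper}
\Prb(X\ge t+\Delta)\le\Pb(r(t))\qquad\text{for all } t\in\R\, .
\end{equation}
This is the upper bound in~\eqref{eq:main}, and the lower bound is~\eqref{eq:upper} for $-X\in\Zc_\Delta$.

If $t<m_-$ or $t+\Delta>m_+$, there is nothing to prove. If $t=m_-$, then $r(t)\le0$ and
\[
\Prb(X=m_-)=e^{-r(t)^2/2}\ge\Phi(r(t))\, ,
\]
which implies~\eqref{eq:upper}.

So let $m_-<t$ and $t+\Delta\le m_+$. Choose $t'\in(m_-,t)$ different from $\Exp(X)$, and then $\Delta'>\Delta$ with $t'+\Delta'<t+\Delta$. The moment generating function of $X/\Delta'$ has no zeros for $|\Im\theta|<\rho$, where $\rho=\pi\Delta'/\Delta>\pi$. Lemmas~\ref{lem:first} and~\ref{lem:gauss} give the chain~\eqref{eq:chain} for this variable, with $s=1+t'/\Delta'$. Therefore
\[
\Prb(X\ge t+\Delta)\le\Prb(X\ge t'+\Delta')\le\Pb(r(t'))\, .
\]
Letting $t'$ increase to $t$ proves~\eqref{eq:upper}.
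\end{proof}

It remains to check the zero-free hypothesis for sample sums, by a standard argument, and to show that the shift is optimal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $|\Im\theta|<\pi/\Delta$ and $z_j=e^{\theta x_j}$. The arguments of the $z_j$ lie in an interval of length less than $\pi$. So all $z_j$ lie in an open half-plane $U$ whose boundary passes through $0$. The zeros of the polynomial $\prod_j(w+z_j)$ lie in $-U$. By the Gauss--Lucas theorem, so do the zeros of its derivative of order $n-k$. The value of that derivative at $w=0$ is
\[
(n-k)!\sum_{J\subseteq[n],\,|J|=k}\ \prod_{j\in J}z_j=(n-k)!\binom nk M(\theta)\, ,
\]
and hence $M(\theta)\neq0$. Thus $X_P\in\Zc_\Delta$, and~\eqref{eq:main} follows from Theorem~\ref{thm:zero}.

For optimality, fix $k$ and $c\in(0,1)$, and take $P=(1-\frac1n,-\frac1n,\ldots,-\frac1n)$. Then $\Delta=1$, and $X_P+q$ is a Bernoulli variable with mean $q=k/n$. As $n\to\infty$,
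\[
I^+(c-q)=c\log\frac cq+(1-c)\log\frac{1-c}{1-q}=c\log\frac1q+O(1)\, .
\]
So $\Pb(r(c-q))=q^{c+o(1)}$, which for large $n$ exceeds $q=\Prb(X_P>-q)$. The lower bound with shift $c\Delta$ thus fails at $t=-q$. The upper bound fails for the population $-P$ at $t=q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:designs}]
(i) The polynomial $\Exp\prod_{j\in\mathbb{I}}z_j$ is homogeneous. Hence it is non-zero whenever all $z_j$ lie in one open half-plane with $0$ on its boundary. As in the previous proof, $X\in\Zc_\Delta$.

(ii) Given $\varepsilon>0$, round each summand down to a finite grid within its interval, so that the new sum $Y$ satisfies $X-\varepsilon\le Y\le X$. For $|\Im\theta|<\pi/\Delta$, the moment generating function of each rounded summand is an average of points in an open half-plane as above. It is therefore non-zero, and $Y\in\Zc_\Delta$. Since $Y\le X$, we have $r_Y\ge r_X$. By~\eqref{eq:upper},
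\[
\Prb(X\ge t+\Delta)\le\Prb(Y\ge t-\varepsilon+\Delta)\le\Pb(r_X(t-\varepsilon))\, .
\]
Letting $\varepsilon\to0$ gives~\eqref{eq:upper} for $X$ when $m_-<t<m_+$. The other values of $t$ are handled as in the proof of Theorem~\ref{thm:zero}, and the lower bound follows by passing to $-X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bern}}\label{sec:bern}

By scaling, we may assume in this section that $\Delta=1$. We may also assume that $X$ is not constant. Let
\[
\ell_q(\theta)=\frac{qe^\theta}{1-q+qe^\theta}\, ,
\]
which is the derivative of the cumulant generating function of a Bernoulli variable with mean $q$. For real $\theta$ it lies in $[0,1]$ and increases with $q$.

\begin{lemma}\label{lem:mixture}
For $X\in\Zc_1$ there is a positive measure $\nu$ on $(0,1)$, of total mass $m_+-m_-$, such that
\[
\Lambda'(\theta)=m_-+\int\ell_q(\theta)\,d\nu(q)\qquad\text{for all }\theta\in\R\, .
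\]
In particular, $|\Lambda'''|\le\Lambda''$ and $\Lambda''''\le\Lambda''$ on $\R$.
\end{lemma}
\begin{proof}
The function $f(z)=\Lambda'(\log z)-m_-$ is analytic on $\mathbb{C}\setminus(-\infty,0]$ and positive on $(0,\infty)$. By Lemma~\ref{lem:reflect}(ii), it maps the upper half-plane into itself. Every function with these three properties has the form
\[
f(z)=c_0+c_1z+\int_{(0,\infty)}\frac{z}{z+u}\,d\mu(u)\, ,
\]
with $c_0,c_1\ge0$ and $\mu$ a positive measure; see~\cite[Theorem~6.2]{SSV}. Here $f(0+)=0$ and $f(+\infty)=m_+-m_-$. Hence $c_0=c_1=0$, and $\mu$ has mass $m_+-m_-$. The substitution $q=1/(1+u)$ gives the representation.

The two inequalities follow by differentiating it, because $\ell_q'=\ell_q(1-\ell_q)$, $\ell_q''=(1-2\ell_q)\ell_q'$ and $\ell_q'''=(1-6\ell_q')\ell_q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
We round $\nu$ to a sum of unit masses. Let $q:(0,m_+-m_-)\to(0,1)$ be a non-increasing function that carries Lebesgue measure to $\nu$, and put $q(u)=0$ for $u\ge m_+-m_-$. Let $B_1,B_2,\ldots$ be independent Bernoulli variables with means $q(j-\frac12)$. Only finitely many of these means are non-zero. The variable $Y=m_-+\sum_jB_j$ belongs to $\Zc_1$, and
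\[
\Lambda_X'(\theta)-\Lambda_Y'(\theta)=\int_0^\infty\ell_{q(u)}(\theta)\,du-\sum_{j\ge1}\ell_{q(j-1/2)}(\theta)\, .
\]
The integrand is non-increasing in $u$, with values in $[0,1]$. Each of its upper level sets is an interval starting at $0$, and the number of points $j-\frac12$ in such an interval differs from its length by at most $\frac12$. Integrating over the levels, we get $|\Lambda_X'-\Lambda_Y'|\le\frac12$. Hence $|\Lambda_X(\theta)-\Lambda_Y(\theta)|\le|\theta|/2$.

It follows that $I_Y^+(t-\frac12)\le I_X^+(t)$ and $I_Y^-(t-\frac12)\ge I_X^-(t)$, so that $r_Y(t-\frac12)\le r_X(t)$. Applying Theorem~\ref{thm:zero} to both variables, we obtain
\[
\Prb(X\ge t+1)\le\Pb(r_X(t))\le\Pb\big(r_Y(t-\tfrac12)\big)\le\Prb\big(Y>t-\tfrac32\big)\, .
\]
Thus $X$ is stochastically smaller than $Y+\frac52$. The same argument applies with $X$ and $Y$ exchanged. The quantile coupling therefore satisfies $|X-Y|\le\frac52$.
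\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
By Lemma~\ref{lem:mixture}, we have $\sigma^2e^{-\theta}\le\Lambda''(\theta)\le\sigma^2e^\theta$ for $\theta\ge0$. Integrating twice gives
\[
\frac{\sigma^2\theta^2}{2+\theta}\le\sigma^2(e^{-\theta}-1+\theta)\le\Lambda(\theta)\le\sigma^2(e^\theta-1-\theta)\le\frac{\sigma^2\theta^2}{2(1-\theta/3)}\, .
\]
The first inequality is equivalent to $\tanh(\theta/2)\le\theta/2$, and the last one requires $\theta<3$.

The upper estimate, at $\theta=z/(\sigma+z/3)$, shows that $I^+(\sigma z+z^2/6)\ge z^2/2$. The lower estimate shows that, for all $\theta\ge0$,
\[
\Lambda(\theta)+\frac{z^2}{2}+\frac{\theta z^2}{4}\ge\frac{\sigma^2\theta^2}{2+\theta}+\frac{z^2(2+\theta)}{4}\ge\theta\sigma z\, ,
\]
that is, $I^+(\sigma z-z^2/4)\le z^2/2$. Hence
\[
r(\sigma z-z^2/4)\le z\le r(\sigma z+z^2/6)\, ,
\]
and the two tail bounds follow from Theorem~\ref{thm:zero}. Applying them to $-X$ as well, we see that for every real $z$,
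\[
\Prb\big(X\le\sigma z-1-z^2/4\big)\le\Phi(z)\le\Prb\big(X<\sigma z+1+z^2/4\big)\, .
\]
If $Q$ is the quantile function of $X$, then $|Q(\Phi(z))-\sigma z|\le1+z^2/4$ at all but finitely many $z$. So $Q(\Phi(Z))$ gives the required coupling.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The bounds in Theorem~\ref{thm:main} are easy to evaluate. The quantity $\binom nkM(\theta)$ is an elementary symmetric polynomial in the numbers $e^{\theta x_j}$, so it can be computed with $O(nk)$ arithmetic operations. Finding $r(t)$ is then a concave maximization in one variable. In particular, the exact one-sided $p$-value of a two-sample permutation test for the difference of means lies between two explicit saddlepoint values.

Any upper bound on $\Lambda$ can be inserted into the theorem. For example, Theorem~\ref{thm:H} is derived from the estimate $\Lambda(\theta)\le k\Delta^2\theta^2/8$. The same estimate now yields
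\[
\Prb(X_P\ge t+\Delta)\le\Pb\left(\frac{2t}{\Delta\sqrt k}\right)\qquad\text{for } t\ge0\, .
\]
At $t=\Delta\sqrt k$ this replaces $e^{-2}\approx0.135$ by $\Pb(2)\approx0.023$, at the cost of moving the threshold by $\Delta$. Corollary~\ref{cor:var} applies with the exact variance $\sigma^2=\frac{k(n-k)}{n(n-1)}\sum_jx_j^2$. It needs no correction to the variance of the kind that appears in the Bernstein--Serfling inequality of~\cite{BM}.

Lower bounds in terms of the absolute deviation, as considered in~\cite{AKP}, follow as well. If $\sum_j|x_j|=2\alpha$, then $\sum_jx_j^2\ge4\alpha^2/n$ by the Cauchy--Schwarz inequality. Hence, for all $z\ge0$,
\[
\Prb\left(X_P>\frac{2\alpha z}{n}\sqrt{\frac{k(n-k)}{n-1}}-\Delta\Big(1+\frac{z^2}{4}\Big)\right)\ge\Pb(z)\, .
\]

Theorem~\ref{thm:main} does not resolve the distribution on scales below $\Delta$. It therefore says little about populations dominated by a few extreme values, and it does not imply the Manickam--Mikl\'os--Singhi bound. Finally, we do not know whether the constant $5/2$ in Theorem~\ref{thm:bern} is the best possible.

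\appendix
\section{A lower bound at the mean}\label{app}

Lemma~\ref{lem:mixture} also gives a bound that remains useful when the variance is small. It applies to every strongly Rayleigh design of fixed size. For uniform sampling, better constants are known~\cite{IKT}.

\begin{proposition}\label{prop:mean}
If $X\in\Zc_\Delta$ has mean zero and variance $\sigma^2>0$, then
\[
\Prb(X>0)\ge\frac{\sigma^2}{12\sigma^2+4\Delta^2}\, .
\]
\end{proposition}
\begin{proof}
As in~\cite{AKP}, we go through the mean absolute deviation. Since $\Exp(X\mathbf{1}_{\{X>0\}})=\frac12\Exp|X|$, the Cauchy--Schwarz inequality gives $\Prb(X>0)\ge(\Exp|X|)^2/(4\sigma^2)$. By H\"older's inequality, $(\Exp|X|)^2\ge\sigma^6/\Exp(X^4)$. Lemma~\ref{lem:mixture}, applied to $X/\Delta$, shows that the fourth cumulant of $X$ is at most $\Delta^2\sigma^2$. Thus $\Exp(X^4)\le3\sigma^4+\Delta^2\sigma^2$. Combining the three inequalities proves the claim.
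\end{proof}

\end{document}
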